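# Pessimistic Critics in Polynomial Time for Model-Based Offline Reinforcement Learning: Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model-based offline reinforcement learning (RL) evaluates a policy by minimizing its value over a confidence ball of transition models. The ball couples all state-action pairs and the value is nonconvex, so existing PAC analyses assume an oracle for this step. We determine when the oracle can be replaced by an algorithm in finite MDPs. Exact minimization is NP-hard, but a PAC analysis needs only a model from a slightly larger ball that is nearly as pessimistic as the worst model in the original ball. We compute such a model in polynomial time for total variation, Hellinger and likelihood balls, with no assumption on the MDP, the data or the radius. The radius grows by a factor that is polylogarithmic in the horizon and the accuracy, and independent of the numbers of states and actions. Unless P = NP, a $\phi$-divergence admits a size-independent factor if and only if its slope at infinity is finite. In contrast, max-min optimization over stationary policies remains NP-hard even when the radius is multiplied by a power of the sample size.

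## 1 Introduction

Offline RL seeks a good policy from a fixed set of transitions. Such data rarely cover every policy, so the usual goal is to compete with the policies that they do cover. Model-based methods reach this goal by judging each policy in the least favorable model that is consistent with the data.

Uehara & Sun (2022) formulated this principle as a max-min problem, called CPPO. The PeMACO algorithm (Anonymous) was proposed as a tractable alternative. Its actor takes natural policy gradient steps, and its critic solves

$$\min_P V_P^\pi\quad\text{subject to}\quad \mathbb E_{\mathcal D}\big[\mathrm{TV}(P(\cdot|s,a),\hat P(\cdot|s,a))^2\big]\le\xi. \tag{1}$$

The analysis of PeMACO assumes an oracle for (1), and its gradient implementation is guaranteed to find a global minimizer only if the value is convex in the model. The later analysis of Hong et al. (2024) keeps the oracle. This leaves two questions: *can the pessimistic critic be computed in polynomial time, and is it really easier than the max-min problem?*

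We answer both questions. The useful way to relax (1) turns out to be through its radius. We ask for a model in the ball of radius $L\xi$ whose value is at most the minimum in (1) plus $\epsilon$. Confidence radii scale inversely with the sample size $n$, so $L$ is the factor in sample size that is paid for tractability. Let $H=1/(1-\gamma)$. There are three contributions.

First, we give a polynomial-time critic with $L=\mathrm{polylog}(H/\epsilon)$ for (1), for Hellinger balls and for likelihood balls. It also handles any convex, downward-closed coupling of the row-wise budgets. For total variation with general couplings, its factor has the optimal order.

Second, we identify exactly which $\phi$-divergences admit a size-independent factor. We also show that (1) itself is NP-hard to approximate within a constant. This corrects the statement in Anonymous that the tabular problem is convex.

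Third, we separate the critic from the max-min problem, which is NP-hard even with $L=n^{1/5}$. The results are summarized below.

| Problem over the ball | $\mathrm{TV}^2$ or finite slope (Hellinger, likelihood) | Infinite slope ($\mathrm{KL}(P\Vert\hat P)$, Pearson $\chi^2$) |
|---|---|---|
| $\min_P V_P^\pi$ (critic) | Polynomial time, size-independent $L$ | NP-hard for every constant $L$ |
| $\min_P\max_\pi V_P^\pi$ | Polynomial time, size-independent $L$ | NP-hard for every constant $L$ |
| $\max_\pi\min_P V_P^\pi$ (CPPO) | NP-hard for $L=n^{1/5}$ | NP-hard for $L=n^{1/5}$ |
| $\max_\pi\max_P V_P^\pi$ (optimism) | NP-hard for every constant $L$ | NP-hard for every constant $L$ |

## 2 Related Work

**Model-based offline RL:** Uehara & Sun (2022), Bhardwaj et al. (2023) and Wang et al. (2024) prove guarantees for exact optimization over model confidence sets. Rigter et al. (2022) train the adversarial model by gradient steps. Methods with pointwise penalties are tractable (Kidambi et al., 2020; Rashidinejad et al., 2021), but they do not evaluate a policy over a joint confidence set. Our contribution is computational, and we claim no new minimax rate.

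**Robust MDPs:** Dynamic programming applies to uncertainty sets with a product structure (Iyengar, 2005; Nilim & El Ghaoui, 2005). Evaluation over general convex sets is NP-hard (Wiesemann et al., 2013), and policy optimization can be hard even when evaluation is easy (Kitamura et al., 2026). Li et al. (2023) give an exponential-time global method for non-rectangular sets, and a faster method whose error depends on the distance from rectangularity. Kumar et al. (2025) derive a dual formulation for small $L_p$ balls. Likelihood balls also determine statistically optimal procedures for off-policy evaluation (Li et al., 2025) and policy testing (Ariu et al., 2026). These works use Langevin dynamics and an outer search over row-wise budgets, respectively. We know of no earlier polynomial-time guarantee for such balls with a size-independent loss in the radius.

**Greedy algorithms:** Our critic borrows the continuous greedy method from submodular maximization (Calinescu et al., 2011), including its use with several objectives (Chekuri et al., 2010). Paying a logarithmic factor in budget for a small residual error is classical in covering problems (Wolsey, 1982). The halting state is familiar from Kidambi et al. (2020), and our entropy argument is an analogue of the total variance argument of Azar et al. (2013). The new ingredient is Lemma 2. It guarantees greedy progress even though the MDP need not contain a halting state and its value need not have diminishing returns.

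## 3 Preliminaries

**Markov decision processes:** Consider a finite MDP with rewards $r\in[0,1]$, discount $\gamma<1$ and initial distribution $\mu_0$. Action sets may depend on the state and have size at most $|\mathcal A|$. Policies are stationary and may be randomized. Write $x=(s,a)$, $P_x=P(\cdot|x)$ and $P_xf=\sum_{s'}P_x(s')f(s')$. The value function is $V_P^\pi(s)\in[0,H]$, and $V_P^\pi$ is its mean under $\mu_0$. The normalized discounted occupancy measure is $d_P^\pi$. We write $y_+=\max(y,0)$.

**Confidence balls:** The data contain $n$ transitions, of which $n_x$ start at $x$. Let $\hat P$ be the estimated model. For a divergence $\mathsf D$, define

$$\mathcal M(\xi)=\Big\{P:\sum_x\frac{n_x}{n}\,\mathsf D(P_x,\hat P_x)\le\xi\Big\}.$$

Rows with no data are unconstrained. We consider $\mathsf D=\mathrm{TV}^2$ and the $\phi$-divergences

$$\mathsf D_\phi(p,\hat p)=\sum_{s:\hat p(s)>0}\hat p(s)\,\phi\Big(\frac{p(s)}{\hat p(s)}\Big)+\phi'(\infty)\sum_{s:\hat p(s)=0}p(s).$$

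Here $\phi:(0,\infty)\to[0,\infty)$ is convex, $\phi(1)=0$, and $\phi''(1)$ exists and is positive. The value $\phi(0)$ and the *slope* $\phi'(\infty)=\lim_{y\to\infty}\phi(y)/y$ are defined as limits and may be infinite.

The squared Hellinger distance $h^2(p,\hat p)=\sum_s(\sqrt{p(s)}-\sqrt{\hat p(s)})^2$ has finite slope. So does the likelihood divergence $\mathrm{KL}(\hat p\Vert p)$, for which $\phi(y)=y-1-\log y$. Convexity and $\phi''(1)>0$ give a constant $c_\phi>0$ with $\phi(y)\ge c_\phi(\sqrt y-1)^2$. Hence

$$\mathsf D_\phi\ge c_\phi h^2\ge c_\phi\mathrm{TV}^2. \tag{2}$$

**Definition 1.** An *$(L,\epsilon)$-critic* takes a policy $\pi$ and returns $\tilde P\in\mathcal M(L\xi)$ with $V^\pi_{\tilde P}\le\min_{P\in\mathcal M(\xi)}V_P^\pi+\epsilon$.

**General couplings:** A *budget set* is a closed convex set $K$ of nonnegative vectors $(b_x)_x$ such that $0\le b'\le b\in K$ implies $b'\in K$. Put

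$$\mathcal M_{\mathsf D}(K)=\{P:(\mathsf D(P_x,\hat P_x))_x\in K\}.$$

For running times, we assume that $K$ has a separation oracle and contains a cube of side $b_0\in(0,1]$ at the origin. The ball in (1) is $\mathcal M_{\mathrm{TV}}(K)$ with $K=\{b\ge0:\sum_xn_xb_x^2\le n\xi\}$. A $\phi$-divergence ball corresponds to one linear constraint on $b$.

**Partial coverage:** Let $P^*$ be the true model, $\rho$ the data distribution, and $\mathcal M_{\mathcal D}\ni\hat P$ a confidence set inside a model class. Following Uehara & Sun (2022) and Anonymous, define

$$C_{\pi^\dagger}=\sup_P\frac{\mathbb E_{d^{\pi^\dagger}_{P^*}}\mathrm{TV}(P_x,P^*_x)^2}{\mathbb E_\rho\mathrm{TV}(P_x,P_x^*)^2},\qquad \varepsilon_{est}^2=\sup_{P\in\mathcal M_{\mathcal D}}\mathbb E_\rho\mathrm{TV}(P_x,P_x^*)^2,$$

where the first supremum is over the class.

## 4 GRIC: A Greedy Radius-Inflated Critic

### 4.1 Overview of GRIC

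An adversarial model lowers the value in two ways. It can *tilt* a row, which moves mass among the observed successors. It can also *remove* mass and send it to the state of lowest value. In Hellinger distance, small tilts have quadratic cost and removal has linear cost.

These operations interact. Lowering the value of one state can make a tilt elsewhere profitable, and the state of lowest value may itself have to be created by the adversary.

GRIC guesses the worst state $z$ of a minimizing model, its value $m$, and the minimum value $v$. It temporarily sends removed mass to a fictitious halting state of value $m$. It then takes small greedy steps that drive the initial value down to $v$ and the value of $z$ down to $m$. A removal is never undone. At the end, the real state $z$ replaces the fictitious one.

### 4.2 More details on GRIC

#### 4.2.1 The critic

We treat two problems together. Let $\Pi_s=\{\pi(\cdot|s)\}$ to evaluate a policy $\pi$, or let $\Pi_s$ consist of all point masses to evaluate the optimal policy. Write $V_P$ for the best value among policies that use $\Pi_s$ at each $s$.

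For $\epsilon\in(0,1/2]$, set

$$\tau=\frac{\epsilon}{22H},\qquad \ell=\log\Big(1+\frac{H^4}{\tau^2}\Big)=O\Big(\log\frac H\epsilon\Big),\qquad \eta=\frac{\tau}{605\,\ell^2H^3}.$$

The vectors $\theta_x,k_x,u_x$ below are indexed by the support of $\hat P_x$. We call $\theta$ a *tilt* if $|\theta|\le1/2$ entrywise and $\hat P_x\theta_x=0$ for all $x$. A tilt and hazards $k\ge0$ define the substochastic kernel

$$P_x(s')=\hat P_x(s')\,(1+\theta_x(s'))\,e^{-k_x(s')}. \tag{3}$$

Put $\tilde r=r-(1-\gamma)m$. The value relative to the halting state is the solution of

$$U(s)=\max_{p\in\Pi_s}\sum_ap(a)\,[\tilde r_x+\gamma P_xU]. \tag{4}$$

Since $|\tilde r|\le1$, we have $\|U\|_\infty\le H$.

A *direction* is a pair $(\theta',u)$ of a tilt and nonnegative removal rates. At time $t$, the set $\mathcal C_t$ of allowed directions is defined by

$$\begin{aligned}
\text{for }\mathrm{TV}:&\quad \theta'=0,&& u\le3,&&(\hat P_xu_x)_x\in3K;\\
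\text{for }h^2:&\quad (\hat P_x\theta_x'^2)_x\in6(t+1)K,&& u\le11\ell,&&(\hat P_xu_x)_x\in144\,\ell\,(t+1)K.
\end{aligned}$$

The first-order change of (3) along a direction is

$$\dot P_x(s')=\hat P_x(s')(\theta'_x(s')-\theta_x(s'))e^{-k_x(s')}-P_x(s')u_x(s').$$

The predicted value $Y$ after one step solves

$$Y(s)=\max_{p\in\Pi_s}\sum_ap(a)\,[\tilde r_x+\gamma\eta\,\dot P_xU+\gamma P_xY]. \tag{5}$$

Progress is measured by $\Phi(Y)=\max\{\mu_0Y+m-v,\;Y(z)\}$.

> **Algorithm 1: GRIC**
>
> For every state $z$ and all multiples $m,v$ of $\tau$ in $[0,H]$:
>
> 1. Initialize $\theta=0$ and $k=0$.
> 2. For $j=0,\dots,\lceil\ell/\eta\rceil-1$, compute $U$ from (4). Find $(\theta',u)\in\mathcal C_{j\eta}$ that minimizes $\Phi(Y)$ within $\eta\tau$. Update $\theta\leftarrow(1-\eta)\theta+\eta\theta'$ and $k\leftarrow k+\eta u$.
> 3. Form $\tilde P$ by sending the missing mass of every row of (3) to $z$.
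>
> Return the candidate $\tilde P$ with the smallest $V_{\tilde P}$.

#### 4.2.2 The actor

We use the tabular form of the PeMACO actor. Start from the uniform policy $\pi_1$. In round $i\le T$, apply GRIC to $\pi_i$ to obtain a model $P_i$, and set

$$\pi_{i+1}(a|s)\propto\pi_i(a|s)\exp\Big(H^{-1}\sqrt{8\log|\mathcal A|/T}\;Q^{\pi_i}_{P_i}(s,a)\Big).$$

The output $\hat\pi$ draws one of $\pi_1,\dots,\pi_T$ uniformly and follows it.

## 5 Theoretical Guarantees and Limits

All proofs are in the appendices. The main result holds for every finite MDP, every center $\hat P$ and every budget set.

**Theorem 1.** *Let $\mathsf D\in\{\mathrm{TV},h^2\}$. GRIC returns $\tilde P\in\mathcal M_{\mathsf D}(LK)$ with*

$$V_{\tilde P}\le\min_{P\in\mathcal M_{\mathsf D}(K)}V_P+\epsilon,$$

*where $L=6\ell$ for $\mathrm{TV}$ and $L=O(\ell^3)$ for $h^2$. The number of real-arithmetic operations and separation calls is polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$, $1/\epsilon$ and $\log(1/b_0)$.*

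**Corollary 1.** *A polynomial-time $(L,\epsilon)$-critic exists with $L=O(\ell^2)$ for the ball in (1). For every $\phi$ of finite slope, one exists with*

$$L=O_\phi\big(\ell^3\,[1+\phi(\epsilon/(2H^2))]\big).$$

*This is $O(\ell^3)$ for Hellinger balls and $O(\ell^4)$ for likelihood balls. The same bounds hold for $\min_P\max_\pi V_P^\pi$.*

**Remark.** Replacing $r$ by $1-r$ turns minimization of $V_P^\pi$ into maximization. Two calls therefore give an interval that contains the exact profile-likelihood interval at radius $\xi$, and lies within $\epsilon$ of the exact interval at radius $L\xi$. These are the quantities behind the optimal stopping rule of Ariu et al. (2026).

The relaxed critic suffices for offline learning.

**Corollary 2.** *If $P^*\in\mathcal M_{\mathrm{TV}}(K)$, then for every comparator $\pi^\dagger$,*

$$V_{P^*}^{\pi^\dagger}-V_{P^*}^{\hat\pi}\le\underbrace{H^2(1+6\ell)\sup_{b\in K}\mathbb E_{x\sim d^{\pi^\dagger}_{P^*}}[b_x]}_{\text{statistical error}}+\underbrace{H^2\sqrt{\frac{\log|\mathcal A|}{2T}}+\epsilon}_{\text{optimization error}}.$$

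*If $K$ is the smallest budget set with $\mathcal M_{\mathcal D}\subseteq\mathcal M_{\mathrm{TV}}(K)$, the supremum is at most $2\sqrt{C_{\pi^\dagger}}\,\varepsilon_{est}$.*

The next theorem shows that neither the inflation nor the finite slope can be dropped. In all hard instances for balls, $\hat P$ is the empirical model of an explicitly listed dataset.

**Theorem 2.** *There are constants $\epsilon_0,c>0$ such that, unless P = NP, the following hold.*

*(a) The ball in (1) has no polynomial-time $(1+\epsilon_0,\epsilon_0)$-critic, even with one action and $\gamma=1/2$.*

*(b) No polynomial-time algorithm achieves the total variation guarantee of Theorem 1 with $L\le c\log(H/\epsilon)$ for all budget sets.*

*(c) If $\phi'(\infty)=\infty$, there is no polynomial-time $(L,\epsilon_0)$-critic for any constant $L$, even with one action and $\gamma=1/2$.*

Corollary 1 and Theorem 2(c) give the dichotomy stated in the abstract. Finally, inflation does not help once a maximization over policies is placed outside.

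**Theorem 3.** *Let $\mathsf D$ be $\mathrm{TV}^2$ or any $\phi$-divergence, and let $\gamma=1/2$. The following tasks are NP-hard.*

*(a) Find a stationary policy $\pi$ with*

$$\min_{P\in\mathcal M(\xi)}V_P^\pi\ge\max_{\pi'}\min_{P\in\mathcal M(n^{1/5}\xi)}V_P^{\pi'}-10^{-3}.$$

*(b) For any fixed $L\ge1$, find $\pi$ and $\tilde P\in\mathcal M(L\xi)$ with $V_{\tilde P}^\pi\ge\max_{\pi'}\max_{P\in\mathcal M(\xi)}V_P^{\pi'}-10^{-3}$.*

## 6 Implementation of GRIC

Algorithm 1 takes polynomially many steps, so it remains to implement one step. Equations (4) and (5) are ordinary Bellman equations. Policy iteration solves them in time polynomial in $|\mathcal S|$, $|\mathcal A|$ and $H$ (Ye, 2011).

For a fixed policy, the solution of (5) is affine in $(\theta',u)$. Hence $\Phi(Y)$ is convex and Lipschitz in the direction, and an optimal policy supplies a subgradient.

The set $\mathcal C_t$ is bounded and convex. Within the subspace defined by its equality constraints, it contains a ball of radius $b_0/4$. Since $K$ is downward closed, its separating hyperplanes can be taken to have nonnegative normals. Composing such a normal with the linear or convex quadratic maps that define $\mathcal C_t$ gives a separation oracle for $\mathcal C_t$. The ellipsoid method (Grötschel et al., 1988) therefore performs each step in polynomial time.

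For the unrestricted tabular class and the ball in (1), the smallest budget set in Corollary 2 is explicit:

$$K=\Big\{b\ge0:\ \sum_xn_xb_x^2\le n\xi,\quad b_x\le1-\min_{s'}\hat P_x(s')\Big\}.$$

In this case the whole actor-critic algorithm runs in polynomial time with no oracle. For other model classes, one must supply a separation oracle for a suitable $K$.

## 7 Discussion

We have shown that the pessimistic critic can be computed in polynomial time at a polylogarithmic cost in its confidence radius, while the max-min problem over the same ball cannot. This gives a complexity-theoretic reason to prefer the actor-critic formulation.

Several limitations remain. The running time is a polynomial of high degree and depends on the number of states. The exponent three for Hellinger distance may not be optimal. The logarithmic lower bound uses a general budget set, so a large constant factor may suffice for a single ball. Finally, Theorem 3(a) concerns stationary policies, and we leave the history-dependent case open.

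## References

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

Anonymous. Pessimistic model-based actor-critic for offline reinforcement learning: Theory and algorithms. Manuscript under double-blind review.

K. Ariu, P.-A. Wang, A. Proutiere, and K. Abe. Policy testing in Markov decision processes. *AISTATS*, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

M. Bhardwaj, T. Xie, B. Boots, N. Jiang, and C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

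C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Hong, Z. Zhang, Y. Wu, and Y. Xu. MoMA: Model-based mirror ascent for offline reinforcement learning. arXiv:2401.11380, 2024.

G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

G. Kortsarz. On the hardness of approximating spanners. *Algorithmica*, 2001.

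N. Kumar, A. Gupta, M. M. Elfatihi, G. Ramponi, K. Y. Levy, and S. Mannor. Dual formulation for non-rectangular $L_p$ robust Markov decision processes. arXiv:2502.09432, 2025.

M. Li, D. Kuhn, and T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.

M. Li, D. Kuhn, and T. Sutter. Towards optimal offline reinforcement learning. arXiv:2503.12283, 2025.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

M. Rigter, B. Lacerda, and N. Hawes. RAMBO-RL: Robust adversarial model-based offline reinforcement learning. *NeurIPS*, 2022.

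M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

A. Zanette, M. J. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

## A Proof of Theorem 1

The running time was established in Section 6. We bound the radius and the value separately, using $aK+bK=(a+b)K$ for $a,b\ge0$.

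**Bound on the radius.** At time $t=j\eta$, we have

$$(\hat P_x\theta_x^2)_x\in6tK. \tag{6}$$

This follows by induction from convexity of the square and the identity $(1-\eta)t+\eta(t+1)=t+\eta$. The final time $t_f$ lies in $[\ell,2\ell]$.

In the total variation case, $\mathrm{TV}(\tilde P_x,\hat P_x)\le\hat P_x(1-e^{-k_x})\le\hat P_xk_x$. The vector of these bounds lies in $3t_fK\subseteq6\ell K$.

In the Hellinger case, let $q_x(s')=\hat P_x(s')(1+\theta_x(s'))$, which is a probability vector. Then $h^2(q_x,\hat P_x)\le\hat P_x\theta_x^2$ and $h^2(\tilde P_x,q_x)\le2\mathrm{TV}(\tilde P_x,q_x)\le3\hat P_xk_x$. Thus

$$h^2(\tilde P_x,\hat P_x)\le2\hat P_x\theta_x^2+6\hat P_xk_x.$$

The vector on the right lies in $[12t_f+864\,\ell\,t_f(t_f+1)]K=O(\ell^3)K$. These bounds hold for every guess $(z,m,v)$.

**Bound on the value.** Fix any $P^\circ\in\mathcal M_{\mathsf D}(K)$. Consider the guess for which $z$ minimizes $V_{P^\circ}(\cdot)$ and

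$$m\le V_{P^\circ}(z)<m+\tau,\qquad v\le V_{P^\circ}<v+\tau.$$

The function $U^\circ=V_{P^\circ}(\cdot)-m$ is nonnegative, satisfies (4) with kernel $P^\circ$, and has $\Phi(U^\circ)\le\tau$.

We use three lemmas. The first writes $P^\circ$ in terms of a tilt and a removal.

**Lemma 1 (Decomposition).** *There are a tilt $\theta^\circ$ and numbers $\kappa_x(s')\in[0,1]$ such that*

$$P_x^\circ(s')\ge\hat P_x(s')(1+\theta_x^\circ(s'))(1-\kappa_x(s')).$$

*For $\mathrm{TV}$, we can take $\theta^\circ=0$ and $(\hat P_x\kappa_x)_x\in K$. For $h^2$, we can take $(\hat P_x(\theta_x^\circ)^2)_x\in6K$ and $(\hat P_x\kappa_x)_x\in24K$.*

The second gives one direction that makes progress at all states at once.

**Lemma 2 (Progress).** *At each time $t$, some direction in $\mathcal C_t$ has a predicted value satisfying, at every state,*

$$Y\le(1-\eta/2)\,U+(\eta/2)\,U^\circ+8\eta\tau.$$

**Lemma 3 (Linearization).** *For every direction in $\mathcal C_t$, the value $U^{\rm new}$ after the update satisfies $\|U^{\rm new}-Y\|_\infty\le\eta\tau$.*

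The function $\Phi$ is convex, monotone and 1-Lipschitz in the sup norm. Lemmas 2 and 3, together with the tolerance in step 2, give

$$\Phi(U^{\rm new})\le(1-\eta/2)\Phi(U)+\eta\tau/2+10\eta\tau.$$

Equivalently, $\Phi(U^{\rm new})-21\tau\le(1-\eta/2)(\Phi(U)-21\tau)$. Initially $\Phi(U)\le H$. Since $t_f\ge\ell\ge2\log(H/\tau)$, the final iterate has $\Phi(U)\le22\tau$.

In particular $U(z)\le22\tau$, so $\tilde P_xU\le P_xU+22\tau$ for all $x$. The function $V_{\tilde P}(\cdot)-m$ solves (4) with kernel $\tilde P$. Monotonicity and contraction of the Bellman operator give $V_{\tilde P}(\cdot)-m\le U+22\gamma H\tau$. Therefore

$$V_{\tilde P}\le v+22\tau+22\gamma H\tau=v+\epsilon\le V_{P^\circ}+\epsilon.\qquad\square$$

## B Proof of Lemmas in Section A

*Proof of Lemma 1.* For total variation, take $\kappa=(1-P^\circ/\hat P)_+$. Then $\hat P_x\kappa_x=\mathrm{TV}(P_x^\circ,\hat P_x)$.

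For Hellinger distance, fix a row and drop its index. Let $y=P^\circ/\hat P-1$ on the support of $\hat P$, and let $o$ be the mass of $P^\circ$ outside that support. Then $\hat Py=-o$. For all $y\ge-1$,

$$\min(y^2,|y|)\le6(\sqrt{1+y}-1)^2,$$

because the ratio of $\min(y^2,|y|)$ to $(\sqrt{1+y}-1)^2$ is largest at $y=1$, where it equals $(1+\sqrt2)^2$. Hence

$$\Delta:=o+\hat P\min(y^2,|y|)\le6h^2(P^\circ,\hat P).$$

Let $\bar y$ be $y$ clipped to $[-1/4,1/4]$. Both $\bar y^2$ and $|y-\bar y|$ are at most $\min(y^2,|y|)$. Thus $\theta^\circ=\bar y-\hat P\bar y$ is a tilt with $\hat P(\theta^\circ)^2\le\Delta$. Also $|\hat P\bar y|\le o+\hat P|y-\bar y|\le\Delta$.

Set $\kappa=(\theta^\circ-y)_+/(1+\theta^\circ)\in[0,1]$. Then $(1+\theta^\circ)(1-\kappa)\le1+y$, and

$$\hat P\kappa\le2\big(\hat P|\bar y-y|+|\hat P\bar y|\big)\le4\Delta.\qquad\square$$

*Proof of Lemma 2.* Define, entrywise on the support of $\hat P$,

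$$q=\hat P(1+\theta),\qquad P'=\hat P(1+\theta^\circ)e^{-k},\qquad w=\frac{\theta^\circ-\theta}{1+\theta}.$$

Each $q_x$ is a probability vector. Moreover $q_xw_x=0$, $|w|\le2$ and $P'\le3P$. Put $\omega_x(s')=w_x(s')^2+q_x(w_x^2)\in[0,8]$.

**Step 1: the direction.** Let $\theta'_x=\theta_x^\circ$ if $(P_x-P'_x)U>0$, and let $\theta'_x=\theta_x$ otherwise. Let

$$u_x(s')=\big(3\kappa_x(s')+\ell\,\omega_x(s')\big)\,\mathbf 1\{U(s')>0\}.$$

For total variation we have $w=0$, so this direction lies in $\mathcal C_t$.

For Hellinger distance, put $b_x=\hat P_x\theta_x^2+\hat P_x(\theta_x^\circ)^2$. By (6) and Lemma 1, $b\in6(t+1)K$. We have $\hat P_x\theta_x'^2\le b_x$, $\hat P_x(w_x^2)\le8b_x$ and $q_x(w_x^2)\le4b_x$. Consequently $(\hat P_xu_x)_x\in[72+72\ell(t+1)]K$ and $u\le3+8\ell$. Since $\ell\ge1$, the direction lies in $\mathcal C_t$.

Its one-step gain is

$$c_x:=-\dot P_xU=[(P_x-P_x')U]_++P_x\big[(3\kappa_x+\ell\omega_x)U_+\big]\ge0.$$

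**Step 2: comparison in one row.** Let $\delta=(U-U^\circ)_+$. Since $U^\circ\ge0$, we have $0\le\delta\le U_+\le H$ and $U^\circ\ge U_+-\delta\ge0$. Lemma 1 gives

$$P_x^\circ U^\circ\ge P'_x[(1-\kappa_x)(U_+-\delta)]\ge P_x'U-P_x'\delta-3P_x(\kappa_xU_+).$$

Therefore

$$P_xU-P_x^\circ U^\circ\le P_x\delta+(P_x-P_x')U+3P_x(\kappa_xU_+)+(P_x'-P_x)\delta. \tag{7}$$

The last term is the interaction between a tilt and later changes in value. We bound it by an entropy and a removal gain. Put $\alpha=\tau^2/H^3$ and

$$\Psi(y)=(y+\alpha)\log(1+y/\alpha)-y.$$

This function is convex, $\Psi(0)=0$, and $0\le\Psi'\le\ell$ on $[0,H]$. Let $Z(s')=e^{-k_x(s')}\delta(s')$, so that $q_xZ=P_x\delta$. Define the Jensen gap

$$J_x=q_x\Psi(Z)-\Psi(q_xZ)\ge0.$$

Write $X=Z+\alpha$ and $\bar X=q_xX$. Then $J_x=q_x[X\log(X/\bar X)]$. The inequality $y\log y-y+1\ge(\sqrt y-1)^2$ shows that $J_x\ge q_x[(\sqrt X-\sqrt{\bar X})^2]$. Using $q_xw_x=0$ and Young's inequality,

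$$\begin{aligned}
(P_x'-P_x)\delta&=q_x\big[w_x(\sqrt X+\sqrt{\bar X})(\sqrt X-\sqrt{\bar X})\big]\\
&\le\frac{J_x}{2\ell}+\ell\,q_x[w_x^2(X+\bar X)]\\
&=\frac{J_x}{2\ell}+\ell\,q_x(\omega_xX)\\
&\le\frac{J_x}{2\ell}+\ell\,P_x(\omega_xU_+)+8\ell\alpha.
\end{aligned}$$

The last line uses $\delta\le U_+$. Substituting into (7),

$$P_xU-P_x^\circ U^\circ\le P_x\delta+c_x+\frac{J_x}{2\ell}+8\ell\alpha. \tag{8}$$

**Step 3: summation along trajectories.** Fix any policy with $\pi(\cdot|s)\in\Pi_s$ for all $s$. For a quantity $f$ indexed by rows, write $\langle f\rangle(s)=\gamma\sum_a\pi(a|s)f_{s,a}$. Let $P^\pi$ be the state transition matrix induced by $P$ and $\pi$, and let $G=(I-\gamma P^\pi)^{-1}$. This matrix is nonnegative, with row sums at most $H$.

By (4), $A:=U-\tilde r^\pi-\langle PU\rangle\ge0$ and $U^\circ\ge\tilde r^\pi+\langle P^\circ U^\circ\rangle$. Subtracting and applying (8) bounds $U-U^\circ$ by a nonnegative expression. The same expression then bounds $\delta$:

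$$\delta\le\langle P\delta\rangle+g,\qquad g:=A+\Big\langle c+\frac J{2\ell}+8\ell\alpha\Big\rangle\ge0. \tag{9}$$

In particular, $\delta\le Gg$.

Convexity and $\Psi(0)=0$ give $e^{-k}\Psi(\delta)\ge\Psi(e^{-k}\delta)$. Hence

$$\begin{aligned}
\langle P\Psi(\delta)\rangle&\ge\langle\Psi(P\delta)\rangle+\langle J\rangle\\
&\ge\Psi(\langle P\delta\rangle)+\langle J\rangle\\
&\ge\Psi(\delta)-\ell g+\langle J\rangle.
\end{aligned}$$

The second line is Jensen's inequality with weight $1-\gamma$ on zero. The third uses (9) and $0\le\Psi'\le\ell$. Rearranging and applying $G$ yields $0\le\Psi(\delta)\le\ell Gg-G\langle J\rangle$. Thus the total entropy satisfies $G\langle J\rangle\le\ell Gg$, with no factor of $H$.

By the definition of $g$,

$$Gg\le G(A+\langle c\rangle)+\tfrac12Gg+8\ell\alpha H.$$

Since $\ell=\log(1+H/\alpha)\le\sqrt{H/\alpha}$, we have $\ell\alpha H\le\tau$. It follows that

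$$\delta\le2G(A+\langle c\rangle)+16\tau.$$

The value of $\pi$ in the linearized problem (5) is $Y^\pi=U-GA-\eta G\langle c\rangle$. Since $A\ge0$ and $\eta\le1$,

$$Y^\pi\le U-\eta G(A+\langle c\rangle)\le U-\tfrac\eta2(U-U^\circ)+8\eta\tau.$$

The direction does not depend on $\pi$, so maximizing over $\pi$ proves the lemma. $\square$

*Proof of Lemma 3.* Put $B=11\ell$, and let $P^{\rm new}$ be the updated kernel. We have $|\theta'-\theta|\le1$, $0\le u\le B$ and $|e^{-\eta u}-1+\eta u|\le\eta^2B^2/2$. In every row, these give

$$\|\dot P_x\|_1\le2B,\qquad\|P^{\rm new}_x-P_x\|_1\le2\eta B,\qquad\|P_x^{\rm new}-P_x-\eta\dot P_x\|_1\le\eta^2B^2.$$

Comparing (4) with (5) gives $\|Y-U\|_\infty\le2\eta BH^2$. The Bellman residual of $Y$ under $P^{\rm new}$ is therefore at most

$$\max_x\Big\{|(P_x^{\rm new}-P_x)(Y-U)|+|(P_x^{\rm new}-P_x-\eta\dot P_x)U|\Big\}\le5\eta^2B^2H^2.$$

Hence $\|U^{\rm new}-Y\|_\infty\le5\eta^2B^2H^3=\eta\tau$. $\square$

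## C Proof of Theorems 2 and 3

In each construction, the stated transitions are those of $\hat P$, and unspecified rewards are zero.

*Proof of Theorem 2(a).* For some $c_1>0$, it is NP-hard to approximate the maximum cut of an $N$-vertex cubic graph within $c_1N$ (Alimonti & Kann, 2000). Fix a small rational $\lambda>0$ and take $\gamma=1/2$.

Create two states without data: $\top$, with reward 1, and $\bot$. For each vertex $i$, create a deterministic path $a_i\to b_i\to\top$. Each edge $e=\{i,j\}$ is a state that moves uniformly to $b_i$ or $b_j$. Use the following initial masses and row weights, with sample counts proportional to the weights.

| State | Initial mass | Row weight |
|---|---|---|
| $a_i$ | $16$ | $1$ |
| $b_i$ | $0$ | $1+9\lambda/8$ |
| $e$ | $4\lambda$ | $\lambda$ |

Let $\Lambda$ be the minimum, over all kernels, of the mass-weighted value plus the weighted sum of squared TV distances.

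Suppose the distances at $a_i$, $b_i$ and $e$ are $x_i$, $1-y_i$ and $t_e$. Then

$$V(a_i)\ge\frac{(1-x_i)y_i}4,\qquad V(e)\ge\frac14\Big[\frac{y_i+y_j}2-t_e\max(y_i,y_j)\Big].$$

When all $t_e\le1/2$, these bounds are attained by sending $\top$, $\bot$ and all removed mass to $\bot$. The optimal choices are $x_i=\min(1,2y_i)$ and $t_e=\max(y_i,y_j)/2$. Therefore

$$\Lambda=\min_{y\in[0,1]^N}\Big[\sum_iF(y_i)+\lambda R(y)\Big],$$

where

$$\begin{aligned}
F(y)&=1-(1-2y)_+^2+(1-y)^2,\\
R(y)&=\frac98\sum_i(1-y_i)^2+\sum_{\{i,j\}}\Big[\frac{y_i+y_j}2-\frac{\max(y_i,y_j)^2}4\Big].
\end{aligned}$$

We have $F(0)=F(1)=1$ and $F(y)\ge1+\mathrm{dist}(y,\{0,1\})^2$. The function $R$ is 4-Lipschitz in each coordinate, and it equals $(9N-\mathrm{cut}(y))/8$ on $\{0,1\}^N$. Rounding a coordinate by a distance $d$ raises the objective by at most $4\lambda d-d^2\le4\lambda^2$. Hence

$$\big|\Lambda-N-\lambda(9N-\mathrm{maxcut})/8\big|\le4\lambda^2N.$$

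The total mass and total weight are both $\Theta(N)$. Normalize them, and call a $(1+\epsilon_0,\epsilon_0)$-critic at the radii $\epsilon_0,2\epsilon_0,\dots,\lceil1/\epsilon_0\rceil\epsilon_0$. One of these exceeds the radius used by a minimizer of $\Lambda$ by at most $\epsilon_0$. The best returned kernel therefore determines $\Lambda$ within $O(\epsilon_0N)$, and the maximum cut within $O((\lambda+\epsilon_0/\lambda)N)$. Choosing $\lambda$ and then $\epsilon_0$ small makes this less than $c_1N$. $\square$

*Proof of Theorem 2(b).* For some $c_2>0$, set cover with $N$ elements and $M$ sets $S_1,\dots,S_M$ is NP-hard to approximate within a factor $c_2\log(N+M)$ (Dinur & Steurer, 2014). We may try every value of the optimum, $\mathrm{OPT}$.

For each element $i$, create a deterministic path through the states $(i,j)$ with $i\in S_j$. It continues to $\top$, which has reward 1, and then to an absorbing state $\bot$. Start at the beginning of a uniformly random path. Take $\gamma=1-1/(2M)$, $\epsilon=1/(2N)$ and

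$$K=\Big\{b\ge0:\sum_j\max_{i\in S_j}b_{(i,j)}\le\mathrm{OPT}\Big\}.$$

Sending the rows of an optimal cover to $\bot$ gives value zero. Let $\tilde P$ be the returned model, and put $y_j=\max_{i\in S_j}\mathrm{TV}(\tilde P_{(i,j)},\hat P_{(i,j)})$. Then $\sum_jy_j\le L\cdot\mathrm{OPT}$. Since $\gamma^M\ge1/2$,

$$\frac1{2N}\sum_i\prod_{j:i\in S_j}(1-y_j)\le V_{\tilde P}\le\frac1{2N}.$$

Choose each $S_j$ independently with probability $y_j$, and add one set for each uncovered element. The expected size of the cover is at most $L\cdot\mathrm{OPT}+1$. The method of conditional expectations achieves this bound deterministically. Since $H/\epsilon=4MN$, the claim follows for small $c$. $\square$

*Proof of Theorems 2(c) and 3(b).* We use label cover, with the list decoding familiar from Kortsarz (2001). An instance is a bipartite graph with edge set $E$, an alphabet, and a set of accepted label pairs for each edge. For every $\sigma>0$ there is a constant alphabet for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most $\sigma|E|$ edges (Raz, 1998).

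Take $\gamma=1/2$ and create the following states.

- Absorbing states $\top,\bot,\diamond$ have rewards $1,0,7/32$, and hence values $2,0,7/16$.
- For each vertex $i$ and label $a$, a label state $(i,a)$ moves uniformly to $\top$ or $\bot$.
- For each edge $e=(i,j)$ and accepted pair $(a,b)$, a pair state moves uniformly to $(i,a)$ or $(j,b)$.
- Each edge is a state whose *options* are its pair states and $\diamond$. The initial state is a uniformly random edge.

For Theorem 3(b), each option is reached by its own action. For Theorem 2(c), an edge has one action, with one sample for each option. Each label state $(i,a)$ has $2D\deg(i)$ samples, where $D$ is chosen below. Every other row is *heavy* and has $2W$ samples. We consider maximization in both versions. Replacing $r$ by $1-r$ turns the one-action version into a critic problem.

Suppose the instance is satisfiable. Raise the probability of $\top$ to $0.95$ at the labels of a satisfying assignment. Each satisfied pair state then has value $0.475$. Select that state at each edge, either by an action or by giving it probability $0.99$ and spreading the rest uniformly. The resulting value exceeds $0.235$.

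Choose $D$ large enough, in terms of the alphabet and $\mathsf D$, that changing an edge row costs at most $D$. The total cost $\sum_xn_x\mathsf D(P_x,\hat P_x)$ is then at most $n\xi:=CD|E|$, where the integer $C$ depends only on $\mathsf D$.

Now suppose that every labeling satisfies at most $\sigma|E|$ edges, and let $P\in\mathcal M(L\xi)$. Take $W$ to be a large constant multiple of $Ln\xi$. By (2), each heavy row then moves by at most an arbitrarily small constant $\iota$ in total variation. In the one-action version, infinite slope keeps each edge row supported on its options. In both versions, the value of an edge is at most half that of its best option, plus $O(\iota)$.

Let $\Sigma_i$ be the set of labels $a$ for which row $(i,a)$ moves by at least $1/5$. By (2),

$$\sum_{(i,j)\in E}(|\Sigma_i|+|\Sigma_j|)\le C'L|E|,$$

where $C'$ depends only on $\mathsf D$. All but 1% of the edges have both lists of size at most $100C'L$. By choosing a random label from each nonempty list, we see that at most $\sigma(100C'L)^2|E|$ of these edges have an accepted pair in their lists. For small $\sigma$, at most 2% of all edges therefore have such a pair.

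A label state has value at most 1, and at most $0.7+O(\iota)$ if it is unlisted. A pair state thus has value at most $1/2+O(\iota)$, and less than $7/16$ if one of its labels is unlisted. The total value is at most

$$\tfrac12\big(\tfrac7{16}+0.02\cdot\tfrac1{16}\big)+O(\iota)<0.221.$$

The gap between $0.235$ and $0.221$ proves both claims. $\square$

*Proof of Theorem 3(a).* Take a formula of size $N$ with three literals per clause, an integer $M$, and $\gamma=1/2$. For each variable, create an $M\times M$ grid of *cells*, together with one *resource* for each grid row and each grid column. The transitions are as follows.

- The state $\top$ is absorbing and has reward 1.
- A resource has reward $1/2$ and moves uniformly to itself or to $\top$.
- A cell has reward $1/2$ and two actions, which lead to its row resource and its column resource.
- For each clause and each $(i_1,i_2,i_3)\in[M]^3$, a *clause state* has three actions. Action $j$ moves to a uniform cell in the grid of the $j$th literal's variable. The cell lies in grid row $i_j$ if the literal is positive, and in grid column $i_j$ otherwise.
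- The initial state $s_0$ has reward 1 and no data.

Under $\hat P$, the values of $\top$, a resource, a cell and a clause state are $2$, $4/3$, $7/6$ and $7/12$, for every policy.

Give each resource two samples, and every other observed state-action pair $2M$ samples. Then $n=O(NM^4)$. Let $n\xi$ be a rational constant that is at least $2\mathsf D((\frac34,\frac14),(\frac12,\frac12))$. By (2), every $P\in\mathcal M(n^{1/5}\xi)$ satisfies

$$\sum_xn_x\mathrm{TV}(P_x,\hat P_x)^2\le\iota^2M,\qquad\text{where }\iota^2=O\big((N/M)^{1/5}\big).$$

Taking $M$ to be a large constant multiple of $N$ makes $\iota$ as small as we wish. Each pair with $2M$ samples moves by at most $\iota$. The average movement over any $M$ distinct resources is also at most $\iota$.

Suppose the formula is satisfiable. Let the cells of true variables choose their column resources, and let the cells of false variables choose their row resources. Let each clause state choose a satisfied literal. Under $\hat P$, each clause state then spreads its mass uniformly over $M$ distinct resources. Under $P$, its value is consequently at least $7/12-O(\iota)$.

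Every other state has reward at least $1/2$. If such a state attains the minimum value $m$, then $m\ge1/2+m/2$, so $m\ge1$. Thus all states have value at least $7/12-O(\iota)$, and

$$\max_{\pi'}\min_{P\in\mathcal M(n^{1/5}\xi)}V_P^{\pi'}\ge\frac{31}{24}-O(\iota)\ge\frac{31}{24}-10^{-3}. \tag{10}$$

We now decode any stationary policy $\pi$. Call a grid row *congested* if its cells choose their row resource with average probability at least $1/2$. Define congested columns in the same way, using column resources. A grid with no congested row has a congested column. Set a variable to true exactly when its grid has no congested row.

Suppose this assignment violates a clause. Each positive literal of that clause has a congested row, and each negative literal has a congested column. Consider the clause state with these three indices. One of its actions has probability at least $1/3$, so a single resource is reached after two steps with probability at least $1/6$.

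Send $s_0$ to this clause state, and raise the self-loop probability of that resource to $3/4$. This model lies in $\mathcal M(\xi)$. The value of the resource falls from $4/3$ to $6/5$, so

$$\min_{P\in\mathcal M(\xi)}V_P^\pi\le\frac{31}{24}-\frac18\cdot\frac16\cdot\frac2{15}=\frac{31}{24}-\frac1{360}.$$

Since $1/360>2\cdot10^{-3}$, inequality (10) shows that on a satisfiable formula, any policy solving the task decodes to a satisfying assignment. $\square$

## D Proof of Corollaries 1 and 2

*Proof of Corollary 1.* For (1), multiplying $K$ by $6\ell$ multiplies $\xi$ by $36\ell^2$.

Now let $\phi$ have finite slope. By (2), $\mathcal M_{\mathsf D_\phi}(K)\subseteq\mathcal M_{h^2}(K/c_\phi)$. Apply Theorem 1 to the larger set with accuracy $\epsilon/2$. Return $\bar P=(1-a)\tilde P+a\hat P$, where $a=\epsilon/(2H^2)$. This changes every policy's value by at most $aH^2=\epsilon/2$.

For $y\ge a$, we have $\phi(y)\le C_\phi(1+\phi(a))(\sqrt y-1)^2$. On $[a,1/2]$ this follows from $\phi(y)\le\phi(a)$. On $[1/2,\infty)$ it follows from the quadratic behavior at 1 and the finite slope. Taking $C_\phi\ge\phi'(\infty)$ also covers mass outside the support. Since $\bar P\ge a\hat P$ and $h^2$ is convex,

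$$\mathsf D_\phi(\bar P_x,\hat P_x)\le C_\phi(1+\phi(a))\,h^2(\tilde P_x,\hat P_x).$$

This gives the stated factor. $\square$

*Proof of Corollary 2.* We follow the standard analysis of pessimistic actor-critic methods (Zanette et al., 2021; Anonymous). Write $Q_i$ and $V_i$ for the value functions of $\pi_i$ under $P_i$, and let $d^\dagger=d_{P^*}^{\pi^\dagger}$. Theorem 1 gives $V_{P_i}^{\pi_i}\le V_{P^*}^{\pi_i}+\epsilon$. Telescoping $V_i$ along the trajectories of $\pi^\dagger$ under $P^*$ gives

$$V_{P^*}^{\pi^\dagger}-V_{P_i}^{\pi_i}=H\,\mathbb E_{d^\dagger}\big[Q_i(s,a)-V_i(s)+\gamma(P_x^*-P_{i,x})V_i\big].$$

Exponential weights with payoffs in $[0,H]$ and the stated step size has average regret at most $H\sqrt{\log|\mathcal A|/(2T)}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Applied at each state, this bounds the average of $Q_i(s,a)-V_i(s)$ over $i$.

The remaining term is at most $H\,\mathrm{TV}(P_x^*,P_{i,x})$. By the triangle inequality through $\hat P$, the vector of these distances lies in $(1+6\ell)K$. Averaging over $i$ proves the first claim.

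For the smallest budget set, the supremum equals $\sup_{P\in\mathcal M_{\mathcal D}}\mathbb E_{d^\dagger}\mathrm{TV}(P_x,\hat P_x)$. Both $P$ and $\hat P$ belong to $\mathcal M_{\mathcal D}$. The triangle inequality through $P^*$, the Cauchy–Schwarz inequality and the definition of $C_{\pi^\dagger}$ bound this supremum by $2\sqrt{C_{\pi^\dagger}}\,\varepsilon_{est}$. $\square$
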